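# SIEVE: Square-Root Redundancy Is Necessary and Sufficient for Gradient Aggregation under a Known Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

DETOX showed that logarithmic redundancy lets a parameter server estimate a gradient almost as accurately as if no compute node were Byzantine. Its guarantee requires the Byzantine nodes to be chosen independently of the data assignment. We ask what the same accuracy costs when the adversary sees the assignment first.

Suppose that $q$ of $p$ nodes are Byzantine, with $q/p$ below a constant, and that each node sends one linear combination of its gradients. For Gaussian, and more generally symmetric, gradient noise and large enough batches, we prove that the optimal computational overhead is $\Theta(1+q/\sqrt p)$. Exact recovery costs $\Theta(q)$, and replication followed by robust aggregation costs $\Omega(1+q^2/p)$. With a constant fraction of Byzantine nodes, those approaches obtain only a constant speedup from $p$ nodes, while the optimal speedup is $\Theta(\sqrt p)$.

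We also determine how the overhead depends on the per-node load and on the effective rank of the noise. Up to an additive logarithm, we determine its dependence on the number of messages. Our upper bound comes from SIEVE, a coded filter with a polynomial-time decoder. Our lower bounds cover every assignment and extend to nonlinear encoders of bounded bit length.

## 1 Introduction

Distributed training uses many compute nodes to reduce the variance of a stochastic gradient. If each of $p$ nodes evaluates $n$ gradients of variance $\sigma^2$, the parameter server (PS) can estimate the true gradient with squared error $\sigma^2/(np)$. When $q$ nodes are Byzantine, the error is larger by some factor, which we call the *overhead*. It accounts both for computation spent on redundancy and for the bias that the adversary can still introduce.

Robust aggregation without redundancy has overhead of order $1+q^2/p$ for Gaussian noise [5, 7]. DRACO [2] removes the bias by computing every gradient $2q+1$ times. If $q$ is proportional to $p$, both overheads are of order $p$, and the whole cluster is worth a constant number of honest nodes.

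Rajput, Wang, Charles and Papailiopoulos [1] combined the two approaches in DETOX. It takes majority votes within random groups of $O(\log q)$ nodes and aggregates the votes robustly, so its overhead is logarithmic. However, an adversary who knows the groups can capture them one at a time, and voting then fails to reduce the Byzantine fraction [3]. Later work designed assignments for which fewer votes can be corrupted [3, 4]. To our knowledge, the corresponding statistical question has not been asked: *how much redundancy does the accuracy of DETOX require when the assignment is known?*

**Our contributions.** Suppose each node sends $m$ linear combinations of its gradients, and the noise has effective rank $k$. We show that the optimal overhead is governed by

$$
\omega_m:=1+\frac{q}{\sqrt{kmp}}+\frac{q^2}{knp}.\tag{1}
$$

For $m=1$ it is $\Theta(\omega_1)$. For larger $m$, our upper bound has an additional term $\log m/\log(p/q)$. The table shows the case $k=m=1$ and $n\ge q/\sqrt p$. There, as in DETOX, only the total variance is bounded and each node sends one vector.

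| Method, with a known assignment | Overhead | Speedup when $q=\Theta(p)$ |
|---|---|---|
| Robust aggregation alone | $\Theta(1+q^2/p)$ | $\Theta(1)$ |
| DRACO | $\Theta(q)$ | $\Theta(1)$ |
| DETOX, with any group size and aggregator | $\Omega(1+q^2/p)$ | $O(1)$ |
| SIEVE, which is optimal | $\Theta(1+q/\sqrt p)$ | $\Theta(\sqrt p)$ |

The square root has a simple explanation. At redundancy $r$, the adversary can corrupt about $q/r$ votes. Among $N$ independent votes, about $\sqrt N$ corruptions are hidden by the sampling error. Replication leaves the PS with only $N=p/r$ votes, and so needs $r\approx q^2/p$. SIEVE delivers $N=\Theta(p)$ votes with the same order of corruptions, and so needs only $r\approx q/\sqrt p$.

The harder direction is to show that no code does better. Our attack draws a few samples at random and captures every node that holds one of them. It then edits those nodes' messages so that the joint law of *all* messages resembles that of an honest execution with a different mean. A second attack applies to arbitrary encoders, and forces overhead $\Omega(q/\sqrt B)$ whenever the PS receives $B$ bits.

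**Related work.** ByzShield [3] and Aspis [4] study the same adversary as we do. They use overlapping assignments, have each node send one vector per data block, and bound the fraction of corrupted blocks. Proposition 5 shows that such schemes have overhead $\Omega(q^2/(kmp))$, the square of the middle term in (1). Li et al. [8, 9] apply robust aggregators directly to coded sums, without decoding, and bound the error by the spread of those sums. Interaction and computation at the PS can reduce the redundancy of exact recovery [10, 11]. Statistical rates without redundancy are studied in [5, 6].

Our construction builds on several earlier ideas. A code that leaves few errors rather than none is an *error-reduction code* in the sense of Spielman [12]. Placing small codes on a sparse graph goes back to Tanner [13], and expansion was used for Byzantine voting in [3]. Our final aggregators are standard Huber-type estimators [14]; see [7, 15] for related guarantees.

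The third term of our lower bound uses the classical contamination argument [16]. The bound for nonlinear encoders uses an information inequality of the kind in [17] and the Gaussian rotation of Maurey and Pisier [19]. Hamming transport was used to study coordinate-level corruption in [18].

## 2 Problem Setup

We consider one iteration of mini-batch SGD. The sample gradients $g_1,\dots,g_b\in\mathbb R^d$ are independent draws from a distribution $\mathcal D$ with mean $G$ and covariance $\Sigma$. For a known $\sigma$ and a known integer $1\le k\le d$, we assume that

$$
\mathcal D\text{ is symmetric about }G,\qquad \operatorname{tr}\Sigma\le\sigma^2,\qquad \|\Sigma\|\le\sigma^2/k.\tag{2}
$$

The case $k=1$ places no restriction on $\Sigma$ beyond its trace, and $k=d$ includes isotropic noise. Symmetry assumptions also appear in the analysis of signSGD [20]. We return to their role in Section 5.

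A *scheme with load $n$* chooses a batch size $b$ and assigns at most $n$ samples to each node. Each node sends a function of its gradients, and the PS computes an estimate $\hat G$ from the messages alone. The scheme is a *gradient code with $m$ messages* if each node sends $m$ linear combinations of its gradients with scalar coefficients, as in [21]. Any randomness in the assignment or the encoders is public.

**Distributed training with a known assignment.** An *omniscient* adversary knows the scheme, $\mathcal D$, and all the gradients. It chooses a set $Q$ of at most $q\ge1$ nodes and replaces their messages arbitrarily. A *committed* adversary is weaker. It must choose $Q$ from the assignment alone, before the batch is drawn, and only then learns everything else. We write $\epsilon=q/p$.

A scheme is a *$\Delta$-inexact gradient oracle* if $\|\hat G-G\|\le\Delta$ with probability at least $9/10$, for every distribution satisfying (2) and every adversary. Its *overhead* is the infimum of $np\Delta^2/\sigma^2$ over all such $\Delta$. Throughout, $c$ and $C$ denote positive universal constants.

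## 3 SIEVE: A Coded Filter That Keeps Many Votes

SIEVE has one integer parameter $v\ge1$, the *bucket size*. Set $\beta=12\epsilon$, assume $\beta\le2^{-8}$, and define

$$
L=16+16\left\lceil\frac{\ln v}{\ln(1/\beta)}\right\rceil,\qquad u=Lv,\qquad
t_\ell=\left\lceil\max\{e\,v\,\ell^2\beta^{\ell/8-1},\ 16\ell\}\right\rceil .
$$

Since $\beta^{\ell/8-1}\le2^{8-\ell}$ for $\ell\ge16$, and $L\le32+2\log_2v$, there is a universal constant $C_1$ such that

$$
16v+2\sum_{\ell=16}^{L-1}t_\ell\le C_1v.\tag{3}
$$

We form $M=\lfloor p/h\rfloor$ disjoint node groups of size $h=\lceil3C_1v/m\rceil$. We cut the batch into $N=Mv$ equal blocks, whose mean gradients are $x_1,\dots,x_N$.

A *layer* is a partition of the blocks into $M$ buckets of size $v$, one for each group. We draw $L$ layers independently and uniformly at random. Every node computes the blocks in all $L$ buckets of its group. Thus each node computes at most $u$ blocks, and each block is computed by at most $r:=hL$ nodes.

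The first 16 layers are transmitted in full and give the PS a rough estimate of the blocks. Each later layer carries only enough information to repair the errors that remain. The total length of these repairs is bounded by (3).

**Algorithm 1** (SIEVE: encoding in one node group)

1. Start a *report* with the $16v$ block means in the group's first 16 buckets.
2. For $16\le\ell<L$, let $j_1,\dots,j_v$ be the group's bucket in layer $\ell+1$. Append the sums $\sum_{i=1}^v i^{s}x_{j_i}$ for $0\le s<2t_\ell$.
3. Pad the report with zeros, and read it as the vector coefficients of $m$ polynomials of degree less than $\lceil h/3\rceil$. This is possible by (3).
4. The $i$-th node of the group sends the values of these polynomials at $i$.

**Algorithm 2** (SIEVE: filtering at the parameter server)

1. Recover each group's report by Reed–Solomon decoding. The first 16 layers give 16 *candidates* for each block.
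2. For $\ell=16,\dots,L$:
   - Let $z_j^{(\ell)}$ be the strict majority of the $\ell$ candidates for block $j$.
   - If $\ell<L$, consider each bucket of layer $\ell+1$. In each coordinate, change at most $t_\ell$ of its values $z^{(\ell)}_j$ so that they match the reported sums. Record the results as the next candidates.
3. Return the votes $z_j=z_j^{(L)}$.

Any decoding or majority step that fails returns zero.

### 3.1 Filtering out Almost Every Byzantine Vote

Let $\hat\epsilon$ be the fraction of blocks with $z_j\ne x_j$. The proofs of this and all later results are in the appendix, and we have not tried to optimize constants.

**Theorem 1.** *Let $\epsilon\le c$ and $v\le mq$. Then $r=O(L+u/m)$. With probability at least $1-2^{-15}$ over the layers, the bound*

$$
\hat\epsilon\le\frac{192\,\epsilon}{u}
$$

*holds simultaneously for all gradients, all sets of at most $q$ Byzantine nodes, and all Byzantine messages. Algorithm 2 uses $d\cdot\mathrm{poly}(p,m)$ arithmetic operations.*

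For $m=1$ this gives $\hat\epsilon=O(\epsilon/r)$. By contrast, majority voting on a known partition leaves a fraction of order $\epsilon$ for every $r\le q$. From now on we fix layers for which Theorem 1 holds.

## 4 SIEVE Takes the Square Root of the Overhead

We now apply a robust aggregator to the votes, and choose $v$ to balance redundancy against bias.

**Theorem 2.** *Let $\epsilon\le c$, and let $\delta\in(0,1)$ satisfy $\ln(2/\delta)\le3cp$. For all $n$, $m$ and $k$, there is a gradient code with load $n$ and $m$ messages such that, against any omniscient adversary, with probability at least $1-\delta$,*

$$
\|\hat G-G\|^2\le\frac{C\sigma^2}{np}\left(\omega_m+\frac{\log m}{\log(1/\epsilon)}\right)\left(1+\frac{\ln(2/\delta)}{k}\right).
$$

Since $p\ge1/c$, the value $\delta=1/10$ is always allowed.

**Robustness.** Suppose that $\epsilon$ is constant and $n$ is large. With $k=m=1$, redundancy $O(\sqrt p)$ gives the accuracy $O(\sigma/\sqrt b)$ of DETOX without any secrecy. Communication can replace computation, since sending $m$ vectors divides the leading term by $\sqrt m$. Noise that is spread over many directions is also cheaper to protect, and constant redundancy suffices once $k\ge p$.

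**Speed.** The filter always runs in polynomial time. For $k=1$, the aggregator minimizes a convex Huber loss, so the entire scheme is efficient. This version applies to every $\Sigma$ with trace at most $\sigma^2$. The further gain for $k>1$ uses an aggregator that we do not claim is efficient.

## 5 No Gradient Code Does Better

The following bound allows any batch size, any coefficients and any decoder. Different samples may be replicated different numbers of times.

**Theorem 3.** *Every gradient code with load $n$ and $m$ messages has overhead at least $c\,\omega_m$. This holds even for Gaussian gradients and a committed adversary.*

Together, Theorems 2 and 3 show that for $\epsilon\le c$, the optimal squared error with one message per node is

$$
\Delta^2=\Theta\left(\frac{\sigma^2}{np}+\frac{\epsilon\,\sigma^2}{n\sqrt{kp}}+\frac{\epsilon^2\sigma^2}{kn^2}\right).
$$

The middle term persists when the nodes may mix coordinates or use nonlinear operations such as signs and hashes.

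**Theorem 4.** *Consider any scheme with load $n$ and Gaussian gradients.*

1. *If the messages are arbitrary linear functions of the gradients and contain $D$ real numbers in total, a committed adversary forces overhead at least $cq/\max\{k,\sqrt D\}$.*
2. *If the messages are arbitrary functions of the gradients, with fixed lengths totaling $B\ge1$ bits, an omniscient adversary forces overhead at least $cq/\sqrt B$.*

Take isotropic noise, so that $k=d$, and allow $md$ numbers per node. The first part then extends Theorem 3 to all linear encoders. The second shows that nonlinear encoders with $w$ bits per number can improve the middle term of (1) by a factor of at most $O(\sqrt w)$.

Finally, both the coding and some assumption beyond bounded variance are needed for the gain in Theorem 2.

**Proposition 5.** *The following hold against a committed adversary.*

1. *Suppose the batch is cut into equal disjoint blocks, each node processes at most $m$ blocks, and the messages depend only on the block means. Then the overhead is at least $c(1+q^2/(kmp))$.*
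2. *If symmetry is removed from (2), every scheme has overhead at least $c(1+q/k)$, however long its messages are.*

The first part covers DETOX, ByzShield and Aspis with any aggregator. For $m=1$, it says that replication gives no improvement in order over robust aggregation at the same load. The rate in the second part is attained without redundancy by median-of-means estimators [22]. On the other hand, symmetry can be replaced by sub-Gaussian tails at the cost of a logarithmic factor (see the remark after Lemma 7).

## 6 Conclusion

When the assignment is known, the optimal overhead of a one-message gradient code at large load is the square root of the overhead of robust aggregation alone. Reaching it requires a filter that keeps many independent votes while limiting how many are corrupted.

Our results concern a single round and a small Byzantine fraction, and the decoder assumes exact arithmetic. We have not evaluated SIEVE experimentally, and a numerically stable version with small constants would be valuable. It also remains open how much encoders that mix coordinates can gain when $k$ is much smaller than $d$.

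## A Proofs

### A.1 Proof of Theorem 1

We use two classical facts about Reed–Solomon codes over $\mathbb R$.

- A polynomial of degree less than $a$ can be recovered from its values at $h$ points if fewer than $(h-a+1)/2$ of the values are wrong.
- A vector $y\in\mathbb R^v$ with at most $t$ nonzero entries can be recovered from the sums $\sum_i i^sy_i$ for $0\le s<2t$.

Both tasks take polynomially many arithmetic operations, by the Welch–Berlekamp and Berlekamp–Massey algorithms. This gives the claimed running time.

For small $c$ we have $h\le1+3C_1q\le p$, so $M\ge p/(2h)$. Also $r=hL\le L+3C_1u/m$. Define

$$
E_\ell=\max\{eN\beta^{\ell/8},\ 16\beta M/\ell\},\qquad\text{so that}\qquad t_\ell=\lceil\ell^2E_\ell/(\beta M)\rceil .
$$

**Lemma 6.** *With probability at least $1-2^{-15}$, the following holds for every $16\le\ell\le L$ and every set $\mathcal B$ of at most $\beta M$ groups. At most $E_\ell$ blocks are assigned to $\mathcal B$ in at least half of the first $\ell$ layers.*

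*Proof.* Fix $\ell$ and let $\kappa=\lfloor E_\ell\rfloor+1$. There are at most $(e/\beta)^{\beta M}\le\beta^{-2\beta M}$ choices of $\mathcal B$. There are at most $(eN/\kappa)^\kappa\le\beta^{-\kappa\ell/8}$ choices of $\kappa$ blocks. There are at most $2^{\kappa\ell}\le\beta^{-\kappa\ell/8}$ ways to select $\lceil\ell/2\rceil$ layers for each of these blocks.

In one layer, any $s$ specified blocks all land in $\mathcal B$ with probability at most $\beta^s$, since their positions are sampled without replacement. The layers are independent. The probability of a violation at level $\ell$ is therefore at most

$$
\beta^{-2\beta M-\kappa\ell/4+\kappa\ell/2}\le\beta^{\kappa\ell/8}\le2^{-\ell},
$$

where we used $\kappa\ell\ge16\beta M$ and $\kappa\ge1$. Summing over $\ell\ge16$ proves the lemma. ∎

Let $\mathcal B_{16}$ be the set of groups with more than $h/3$ Byzantine nodes. Then $|\mathcal B_{16}|\le3q/h\le\beta M/2$. Since $h-\lceil h/3\rceil+1>2h/3$, all other reports are recovered exactly.

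We construct sets $\mathcal B_{16}\subseteq\dots\subseteq\mathcal B_L$ with two properties. First, every candidate obtained in the first $\ell$ layers from a group outside $\mathcal B_\ell$ is correct. Second,

$$
|\mathcal B_\ell|\le\beta M\Big(\frac12+\sum_{16\le i<\ell}\frac1{i^2}\Big)\le\beta M .
$$

Both hold for $\ell=16$. If they hold for $\ell$, then Lemma 6 shows that $z^{(\ell)}_j\ne x_j$ for at most $E_\ell$ blocks. Hence at most $E_\ell/t_\ell\le\beta M/\ell^2$ buckets of layer $\ell+1$ contain more than $t_\ell$ wrong values. We add the groups of these buckets to form $\mathcal B_{\ell+1}$.

For any group outside $\mathcal B_{\ell+1}$, subtracting the sums of $z^{(\ell)}$ from the reported sums gives the sums of $x-z^{(\ell)}$. This difference has at most $t_\ell$ nonzero entries on the bucket, so it is recovered exactly. This completes the induction.

It follows that at most $E_L$ votes are wrong. By the choice of $L$, we have $v\beta^{L/16-1}\le1$ and $e\beta^{L/16}\le e2^{-L/2}\le16/L$. Therefore $E_L=16\beta M/L$, and $\hat\epsilon\le16\beta/(Lv)=192\epsilon/u$. ∎

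### A.2 Proof of Theorem 2

Let $\psi_\rho(t)=\max\{-\rho,\min\{\rho,t\}\}$.

**Lemma 7.** *Let $x_1,\dots,x_N$ be i.i.d. and symmetric about $G$, with covariance of norm at most $1$ and trace at most $k$. Let $z_1,\dots,z_N$ be obtained by changing at most $\epsilon'N$ of them arbitrarily. Suppose that $\epsilon'\le1/64$ and $N\ge512\ln(2/\delta)$. There is an estimator that, with probability at least $1-\delta$, satisfies*

$$
\|\hat G-G\|\le C\Big(\sqrt{(k+\ln(2/\delta))/N}+\epsilon'\Big).
$$

*For $k=1$, it can be taken to be a minimizer of a Huber loss.*

*Proof.* Set

$$
\alpha=\sqrt{2\ln(2/\delta)/N}\le\tfrac1{16},\qquad \rho=4+128\sqrt{k/N},\qquad \gamma=4\sqrt{k/N}+\rho\alpha+2\rho\epsilon'\le\rho/8 .
$$

Define $\Psi(y)=\sup_{\|\theta\|=1}\big|\frac1N\sum_j\psi_\rho(\langle\theta,z_j-y\rangle)\big|$. The estimator returns any $y$ with $\Psi(y)<2\gamma$, if one exists.

Write $\xi_\theta=\langle\theta,x_1-G\rangle$. We claim that for each fixed $t$, with probability at least $1-\delta/2$,

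$$
\sup_{\|\theta\|=1}\Big|\frac1N\sum_j\psi_\rho(\langle\theta,z_j-G\rangle-t)-\mathbb E\psi_\rho(\xi_\theta-t)\Big|\le\gamma.\tag{4}
$$

Indeed, with $x_j$ in place of $z_j$, symmetrization and the contraction principle bound the expected supremum by $4\sqrt{k/N}$. McDiarmid's inequality adds $\rho\alpha$, and the changed points add at most $2\rho\epsilon'$.

Apply (4) with $t=0$ and with $t=4\gamma\le\rho/2$. Symmetry gives $\mathbb E\psi_\rho(\xi_\theta)=0$, so $\Psi(G)\le\gamma$. By Chebyshev's inequality,

$$
\mathbb E\psi_\rho(\xi_\theta-4\gamma)\le-4\gamma\,\mathbb P(|\xi_\theta|\le\rho/2)\le-3\gamma .
$$

If $\|y-G\|\ge4\gamma$, take $\theta$ in the direction of $y-G$. Monotonicity of $\psi_\rho$ then gives $\Psi(y)\ge2\gamma$. Thus the output is within $4\gamma$ of $G$, which is the claimed bound.

For $k=1$, we instead minimize $f(y)=\frac1N\sum_j\phi(\|z_j-y\|)$, where $\phi(t)=t^2/2$ for $t\le8$ and $\phi(t)=8t-32$ otherwise. For uncorrupted points, the gradients of the summands at $G$ have mean zero, norm at most $8$, and second moment at most $1$. By McDiarmid's inequality, with probability at least $1-\delta/2$,

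$$
\|\nabla f(G)\|\le\gamma':=N^{-1/2}+8\alpha+16\epsilon'\le1 .
$$

By the Chebyshev and Hoeffding inequalities, with probability at least $1-\delta/2$, the fraction of the $z_j$ farther than $4$ from $G$ is at most $1/16+\alpha/2+\epsilon'\le1/4$. In that case $f$ is $\frac34$-strongly convex on the ball of radius $4$ about $G$. It therefore exceeds $f(G)$ on the sphere of radius $3\gamma'$ about $G$. By convexity, every minimizer lies inside this sphere. ∎

*Remark.* The first estimator uses symmetry only through $\mathbb E\psi_\rho(\xi_\theta)=0$. Suppose instead that every $\xi_\theta$ is sub-Gaussian with a constant parameter. Increasing $\rho$ by $O(\sqrt{\ln N})$ then makes $|\mathbb E\psi_\rho(\xi_\theta)|\le N^{-1/2}$, and this term can be added to $\gamma$. The squared error grows by a factor of $O(\log N)$.

We now choose the parameters. Let $\Lambda=q/\sqrt{kmp}$ and $U=\min\{n,m\Lambda\}$.

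The quantity $u=Lv$ equals $16$ at $v=1$, and grows by a factor of at most $4$ when $v$ increases by one. If $U\ge16$, we can therefore choose $v$ with $U/4\le u\le U$. Then $v\le m\Lambda\le mq$, so Theorem 1 applies and we take $\epsilon'=192\epsilon/u$. If $U<16$, we give each node its own block, so that $N=p$, $r=u=1$ and $\epsilon'=\epsilon$. In both cases,

$$
\frac U{16}\le u\le n,\qquad N\ge\frac{pu}{2r},\qquad N\ge\frac p{8C_1},\qquad
r=O\Big(1+\Lambda+\frac{\log m}{\log(1/\epsilon)}\Big).
$$

In the first case, the bound on $r$ uses $u/m\le\Lambda$, $\ln v\le\ln m+\Lambda$ and $\ln(1/\beta)\ge\frac12\ln(1/\epsilon)$.

We use blocks of size $s=\lfloor n/u\rfloor\ge n/(2u)$. The load is then at most $n$, and $Ns\ge np/(4r)$. The block means are symmetric about $G$ with covariance $\Sigma/s$. For small $c$, Lemma 7 applies after rescaling, and gives

$$
\|\hat G-G\|^2\le\frac{C\sigma^2}{ks}\Big(\frac{k+\ln(2/\delta)}N+\frac{\epsilon^2}{u^2}\Big)
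\le\frac{4C\sigma^2}{np}\Big[r\Big(1+\frac{\ln(2/\delta)}k\Big)+\frac{q^2}{kpu}\Big].
$$

Finally, $q^2/(kpu)\le16m\Lambda^2/U\le16\big(\Lambda+q^2/(knp)\big)$. ∎

### A.3 Preliminaries for the Lower Bounds

We rescale so that $\sigma^2=k$, and use distributions supported on the first $k$ coordinates. The Gaussians $\mathcal N(G,I_k)$ then satisfy (2). We condition on the public randomness, on which none of our priors depends. Let $r_j$ be the number of nodes holding sample $j$, and set

$$
W=np\ge\sum_jr_j,\qquad \eta=\frac q{20W}.
$$

Accuracy $\Delta$ corresponds to overhead $W\Delta^2/k$.

It suffices to describe attacks with $\mathbb E|Q|\le q/20$. The actual adversary abandons the attack when $|Q|>q$, which changes any probability by at most $1/20$. Suppose that, under some prior, the unrestricted attack causes error at least $x$ with probability at least $1/4$. Then the actual attack does so with probability at least $1/5$, and hence $\Delta\ge x$. In particular, an attack may select each sample with probability at most $\eta$ and capture all the holders of the selected samples.

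We also use the following bound. For $\zeta\sim\mathcal N(0,I_k)$ and any fixed $y$, Anderson's inequality and the chi-square Chernoff bound give

$$
\mathbb P(\|\zeta-y\|^2\le k/12)\le(e^{11/12}/12)^{k/2}\le1/2.\tag{5}
$$

**Lemma 8.** *Every scheme has overhead at least $1/24$. Moreover, suppose two admissible distributions have means $G_0,G_1$ and total variation distance at most $\eta$. Then a committed adversary forces $\Delta\ge\|G_0-G_1\|/2$.*

*Proof.* At most $W$ distinct samples are used. Under the prior $G\sim\mathcal N(0,I_k/W)$, the posterior given all of them is Gaussian, with variance at least $1/(2W)$ in each coordinate. By (5), $\Delta^2\ge k/(24W)$.

For the second claim, call the distributions $\mathcal D_0$ and $\mathcal D_1$. The measure $(1-\eta)\max\{\mathcal D_0,\mathcal D_1\}$ has mass at most $1$, so it is dominated by a probability measure $\mathcal M$. We can thus write $\mathcal M=(1-\eta)\mathcal D_i+\eta\mathcal E_i$ with probability measures $\mathcal E_0$ and $\mathcal E_1$.

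The adversary selects each sample independently with probability $\eta$. Under $\mathcal D_i$, it has the holders of each selected sample replace it by a common draw from $\mathcal E_i$. The messages then have the same law in both cases. Under the uniform prior on the two cases, the error is at least $\|G_0-G_1\|/2$ with probability at least $1/2$. ∎

Applying Lemma 8 to $\mathcal N(0,I_k)$ and $\mathcal N(\eta e_1,I_k)$ shows that every scheme has

$$
\text{overhead}\ \ge\ \max\Big\{\frac1{24},\ \frac{q^2}{1600\,knp}\Big\}.\tag{6}
$$

### A.4 Proof of Theorem 4, Part 1

Stack the gradients into $X\sim\mathcal N(\mathbf 1\otimes G,I_{bk})$. The honest messages are $AX$, for a linear map $A$ of rank at most $D$. Let $P$ be the orthogonal projection onto $V=(\ker A)^\perp$, and put

$$
Z=PX,\qquad a_j=P(e_j\otimes G),\qquad a=\sum_ja_j .
$$

Then $Z\sim\mathcal N(a,I_V)$, and the messages equal $AZ$. Since $Aa_j=A(e_j\otimes G)$, moving $Z$ along $a_j$ changes only the messages of the nodes that hold sample $j$. The next lemma shows that a few such moves hide most of the information about $G$.

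**Lemma 9.** *Suppose $\|G\|^2\le\eta/5$, and let $T\ge2b\eta$ be an integer. There are a random set $J\subseteq[b]$ and a random vector $Z'\in Z+\operatorname{span}\{a_j:j\in J\}$ with the following properties. The set $J$ is independent of $X$, its law does not depend on $G$, and $\mathbb P(j\in J)\le\eta$ for all $j$. Moreover,*

$$
\mathrm{KL}\big(\mathrm{law}(Z')\,\|\,\mathcal N(0,I_V)\big)\le\frac{10\|G\|^2}{\eta^2}\sum_j\|a_j\|^2+\frac{2C_0}{T},
$$

*where $C_0$ does not depend on $T$.*

*Proof.* **The attack.** Let $\mu_t=(1-t/T)a$ and $\pi_t=\mathcal N(\mu_t,I_V)$. We run a Markov chain from $Z$ for steps $t=0,\dots,T-1$. At each step, independently of everything else, we select at most one index, choosing each $j$ with probability $\eta/T$.

Suppose $j$ is selected at step $t$ and $a_j\ne0$. We keep the component of the current state $z$ orthogonal to $a_j$. We redraw the scalar $\xi=\langle a_j,z-\mu_t\rangle$ from the law with density $1-\psi_\eta(\xi)/\eta$ with respect to $\mathcal N(0,\|a_j\|^2)$. This is a probability density because $\psi_\eta$ is odd and bounded by $\eta$. In all other cases the state is unchanged.

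Let $J$ be the set of selected indices and $Z'$ the final state. It remains to bound the divergence.

**One step.** Let $\mathcal K_t$ be the kernel of step $t$. Under $\pi_t$, the components along $a_j$ and orthogonal to $a_j$ are independent. Hence

$$
\frac{d(\pi_t\mathcal K_t)}{d\pi_t}(z)=1-\frac1T\sum_j\psi_\eta(\langle a_j,z-\mu_t\rangle)\in\Big[\frac12,\frac32\Big].
$$

A direct computation gives

$$
\ln\frac{d\pi_{t+1}}{d\pi_t}(z)=-\frac1T\sum_j\langle a_j,z-\mu_t\rangle-\frac{\|a\|^2}{2T^2}.
$$

To first order, these differ only by the part removed by clipping. Define

$$
R(y)=\sum_j\big(\langle a_j,y\rangle-\psi_\eta(\langle a_j,y\rangle)\big),
$$

which is an odd Lipschitz function on $V$. Using $\ln(1+x)\le x$, and then the Lipschitz property, we get

$$
\ln\frac{d(\pi_t\mathcal K_t)}{d\pi_{t+1}}(z)\le\frac{R(z-\mu_t)}T+\frac{\|a\|^2}{2T^2}\le\frac{R(z-\mu_{t+1})}T+\frac{C_0}{T^2},\tag{7}
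$$

where $C_0$ does not depend on $z$, $t$ or $T$.

**Accumulating the error.** Let $\nu_t$ be the law of the chain after $t$ steps, and let $K_t=\mathrm{KL}(\nu_t\|\pi_t)$. Then $K_0=0$. By data processing and (7),

$$
K_{t+1}=\mathrm{KL}(\nu_t\mathcal K_t\|\pi_t\mathcal K_t)+\mathbb E_{\nu_{t+1}}\ln\frac{d(\pi_t\mathcal K_t)}{d\pi_{t+1}}
\le K_t+\frac1T\mathbb E_{\nu_{t+1}}R(z-\mu_{t+1})+\frac{C_0}{T^2}.
$$

Each $\nu_t$ has a finite first moment, so each $K_t$ is finite.

Let $\Phi=\ln\mathbb Ee^{2R(\zeta)}\ge0$, where $\zeta\sim\mathcal N(0,I_V)$. The Donsker–Varadhan inequality gives $2\,\mathbb E_{\nu_{t+1}}R(z-\mu_{t+1})\le K_{t+1}+\Phi$. Therefore

$$
\Big(1-\frac1{2T}\Big)K_{t+1}\le K_t+\frac{\Phi}{2T}+\frac{C_0}{T^2}.
$$

Since $(1-\frac1{2T})^{-T}\le2$, iterating gives $K_T\le\Phi+2C_0/T$.

**Bounding $\Phi$.** For almost every $y$, we have $\nabla R(y)=P(\mathbf 1_S\otimes G)$, where $S=\{j:|\langle a_j,y\rangle|>\eta\}$. Since $P$ is a contraction,

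$$
\|\nabla R(y)\|^2\le|S|\,\|G\|^2\le\frac{\|G\|^2}{\eta^2}\sum_j\langle a_j,y\rangle^2 .
$$

The Maurey–Pisier inequality [19] states that for every Lipschitz function $F$,

$$
\mathbb E\exp\big(F(\zeta)-\mathbb EF(\zeta)\big)\le\mathbb E\exp\Big(\frac{\pi^2}8\|\nabla F(\zeta)\|^2\Big).
$$

We apply it to $F=2R$, which has mean zero. This gives

$$
e^\Phi\le\mathbb Ee^{\zeta^\top\Gamma\zeta},\qquad\text{where}\quad\Gamma=\frac{5\|G\|^2}{\eta^2}\sum_ja_ja_j^\top .
$$

The matrix $\sum_ja_ja_j^\top=P(I_b\otimes GG^\top)P$ has norm at most $\|G\|^2$, so $\|\Gamma\|\le1/5$. It follows that $\Phi\le-\frac12\ln\det(I-2\Gamma)\le2\operatorname{tr}\Gamma$, as required. ∎

Now draw $G$ uniformly from $\{\pm\tau\}^k$, where

$$
\tau^2=\frac{\eta}{40\max\{k,\sqrt D\}}.
$$

Then $\|G\|^2=k\tau^2\le\eta/5$, and $\mathbb E\sum_j\|a_j\|^2=\tau^2\operatorname{tr}P\le\tau^2D$. The adversary draws $J$ in advance, captures the holders of the samples in $J$, and delivers $AZ'$. For $T$ large enough, Lemma 9 bounds the mutual information by

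$$
I(G;Z')\le\mathbb E_G\,\mathrm{KL}\big(\mathrm{law}(Z'\mid G)\,\|\,\mathcal N(0,I_V)\big)\le\frac{10k\tau^4D}{\eta^2}+O(1/T)\le\frac k{128}.
$$

The coordinates of $G$ are independent, so $\sum_iI(G_i;Z')\le k/128$. By Pinsker's inequality, any guess of the sign of $G_i$ is wrong with probability at least $\frac12-\sqrt{I(G_i;Z')/2}$. The expected fraction of wrong signs in $\hat G$ is therefore at least $7/16$.

Since this fraction lies in $[0,1]$, it is at least $1/4$ with probability at least $1/4$. On that event, $\|\hat G-G\|^2\ge k\tau^2/4$. The overhead is thus at least

$$
\frac{W\tau^2}4=\frac q{3200\max\{k,\sqrt D\}}.\qquad∎
$$

### A.5 Proof of Theorem 3

The first and third terms of $\omega_m$ are covered by (6). For gradients supported on $k$ coordinates, a gradient code is a linear map of rank at most $D=kmp$. If $k\le mp$, then $k\le\sqrt D$, and Section A.4 gives overhead at least $q/(3200\sqrt{kmp})$. If $k>mp$, the middle term of $\omega_m$ is at most $1$, and (6) suffices. ∎

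### A.6 Proof of Theorem 4, Part 2

Let $\tau^2=q/(40W\sqrt B)$, and draw $G\sim\mathcal N(0,\tau^2I_k)$. Call sample $j$ *heavy* if $r_j>\tau^2W$, and *light* otherwise. There are at most $1/\tau^2$ heavy samples, and $\sum_{j\text{ light}}r_j^2\le\tau^2W^2$.

We condition on the heavy gradients throughout. The posterior of $G$ is then $\mathcal N(\mu,\tau_1^2I_k)$, with $\tau^2/2\le\tau_1^2\le\tau^2$. Let $Y$ be the list of the $p$ honest messages. Let $\nu_y$ be its law when the light gradients are drawn from $\mathcal N(y,I_k)$.

The adversary draws an independent $G'$ from the posterior. It then changes $Y\sim\nu_G$ into $Y'\sim\nu_{G'}$, using a coupling that minimizes the expected number of changed messages. Under our conditioning, $Y'$ is independent of $G$. By (5), the squared error is at least $k\tau^2/24$ with probability at least $1/2$. This gives overhead at least $q/(960\sqrt B)$, provided that the coupling changes at most $q/20$ messages in expectation.

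To verify this, join $G$ to $G'$ by the path

$$
G_t=\mu+(G-\mu)\cos t+(G'-\mu)\sin t,\qquad0\le t\le\pi/2 .
$$

For each $t$, the velocity $\dot G_t\sim\mathcal N(0,\tau_1^2I_k)$ is independent of $G_t$.

Let $\varphi$ be a function of the messages that is 1-Lipschitz for the Hamming distance over nodes. Let $\varphi_j$ be $\varphi$ evaluated after replacing the messages of the holders of $j$ by fixed strings. Then $|\varphi-\varphi_j|\le r_j$, and $\varphi_j(Y)$ does not depend on $g_j$.

Write $\mathbb E_t$ for the expectation over light gradients drawn from $\mathcal N(G_t,I_k)$, and put $\bar g_j=\mathbb E_t[g_j-G_t\mid Y]$. Differentiating the Gaussian density gives

$$
\frac d{dt}\mathbb E_t\varphi(Y)=\sum_{j\text{ light}}\mathbb E_t\big[(\varphi-\varphi_j)(Y)\,\langle\dot G_t,g_j-G_t\rangle\big]\le\sum_{j\text{ light}}r_j\,\mathbb E_t|\langle\dot G_t,\bar g_j\rangle| .\tag{8}
$$

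The right side does not depend on $\varphi$. By Kantorovich duality on the finite message space, its integral over $t$ bounds the cost of the optimal coupling.

For a standard Gaussian vector $\zeta$ and an event $\mathcal A$, let $y=\mathbb E[\zeta\mid\mathcal A]$. Jensen's inequality gives

$$
e^{\|y\|^2}\le\mathbb E[e^{\langle y,\zeta\rangle}\mid\mathcal A]\le e^{\|y\|^2/2}/\mathbb P(\mathcal A),
$$

so $\|y\|^2\le2\ln(1/\mathbb P(\mathcal A))$. We apply this to each value of $Y$ and average. Since $Y$ has entropy at most $B\ln2$, we obtain $\sum_{j\text{ light}}\mathbb E_t\|\bar g_j\|^2\le2B\ln2$.

The law of $\bar g_j$ depends on the path only through $G_t$. We may therefore average (8) over $\dot G_t$ first, and then apply Cauchy–Schwarz. The expected number of changed messages is at most

$$
\frac\pi2\,\tau_1\Big(\sum_{j\text{ light}}r_j^2\Big)^{1/2}\sqrt{2B\ln2}\ \le\ 2\tau^2W\sqrt B=\frac q{20}.\qquad∎
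$$

### A.7 Proof of Proposition 5

In both parts, the constant term follows from Lemma 8.

**(1):** Let $s$ be the block size, and let $m'\le m$ be the largest number of blocks at any node, so that $n\ge m's$. We treat the block means as samples from $\mathcal N(G,I_k/s)$, in a scheme with load $m'$. The argument for (6) gives $\Delta\ge q/(40m'p\sqrt s)$. The overhead is therefore at least

$$
\frac{m'sp}{k}\cdot\frac{q^2}{1600\,m'^2p^2s}\ge\frac{q^2}{1600\,kmp}.
$$

**(2):** Let $\mathcal D_0$ be the point mass at $0$. Let $\mathcal D_1$ place mass $\eta$ at $e_1/\sqrt\eta$ and the remaining mass at $0$. Both have total variance at most $1$, their total variation distance is $\eta$, and their means are $\sqrt\eta$ apart. Lemma 8 gives $\Delta^2\ge\eta/4$, so the overhead is at least $q/(80k)$. ∎
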